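# Trading Labels for Tasks in Active Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learners are hard to meta-train under limited supervision, because each candidate asks for different labels. We study how many tasks are needed to select the best of a finite family of active learners. Each candidate requests $q$ labels from a pool of $u$ points, and each training task supplies at most $m$ labels. The tasks share an unknown hypothesis class from a known finite family.

For noiseless labels and classes of Littlestone dimension $d$, we prove that the worst-case number of tasks for constant excess risk is $u^{\Theta(qd/m)}$. This holds when $\max\{d,q\log_2u\}\le m\le qd/C$ and $u\ge m^C$, for an absolute constant $C$, and both families have size at most $e^u$.

For noisy labels whose probabilities take at most $2^d$ patterns per class and pool, $O(qd/\varepsilon^2)$ labels per task and polynomially many tasks give excess risk $\varepsilon$, provided that a point can be relabeled independently. Labeling each training task in one batch, or forbidding relabeling under noise, can make the number of tasks exponential in $\min\{q,d\}$.

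## 1 Introduction

In personalization, each task is a user who has much unlabeled data but will answer only a few questions. Al-Shedivat et al. [1] asked how much supervision meta-learning needs in this regime and how it should be divided among tasks. Their analysis of the held-out objective suggests that many small tasks can replace a few large ones. They also proposed *active meta-learning*, in which the inner loop chooses the points to be labeled, and supported it with experiments.

There is a tension between these two ideas. A passive $q$-shot learner can be scored on $q$ random support points and one held-out point. The same labels score every other candidate, so $O(\varepsilon^{-2}\log|\mathcal A|)$ tasks suffice to select from a family $\mathcal A$. An active learner can be scored only on the labels it asks for, and its competitors ask for others.

There are three obvious remedies, and each is expensive. We can label all $u$ points of every training pool, spend separate tasks on each candidate, or label at random and wait about $u^q$ tasks for a candidate's requests to be met. Inferring the remaining labels does not solve the problem either. Even a class of Littlestone dimension one can require $u-1$ requests to label a pool, and a candidate may request exactly the points that were inferred wrongly.

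We show that the meta-learner can learn a single labeling procedure whose data scores all candidates at once. For noiseless tasks, we determine how fast the number of tasks must grow as the label limit tightens.

**Contributions.** Throughout, the tasks share an unknown class from a known finite family.

1. For noiseless classes of Littlestone dimension $d$ and any $N\le m$, we obtain excess risk $(90qd/Nm)^N+\varepsilon$. The number of tasks is $u^{O(N)}$ times a polynomial in $1/\varepsilon$ and the logarithms of the family sizes (Theorem 1). A lower bound of the same form determines the exponent up to a constant factor, in the range given in the abstract (Theorem 2 and Corollary 3).
2. For noisy labels with independent relabeling and at most $2^d$ probability vectors per class and pool, we prove a meta-generalization bound whose within-task term is $O(\sqrt{qd/m})$ (Theorem 5).
3. We give instances that require exponentially many tasks if training labels are chosen in one batch, or if noisy points cannot be relabeled (Theorem 6).

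The results concern labels and tasks only. Our algorithms enumerate both families, and we make no claim about running time.

## 2 Related Work

**Meta-learning theory.** We use the transfer risk of Baxter [2], which Maurer [3] and Al-Shedivat et al. [1] bounded through stability. Aliakbarpour et al. [4] and Alon et al. [5] study how few examples per task suffice to learn a representation or a class. In these analyses, examples are sampled passively.

**Active learning.** Query strategies are commonly meta-trained by simulating them on labeled datasets [6, 7]. Sharma [8] asks about tuning active learners on a task distribution. The closest theory is that of Yang, Hanneke and Carbonell [9, 10]. They estimate a prior over a known VC class from a few random labels per task and pass it to an active learner. They assume a common marginal and a totally bounded family of priors, and the exponent of their rate deteriorates with the VC dimension. We need neither assumption. The product $qd$ has precedents in testing a majority vote by queries when the class is known [11], and in the heavy-query technique of cryptography [12].

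**Learning from partial observations.** Selecting an active learner is a case of agnostic policy learning, for which importance sampling is exponential in the horizon [13]. Jia et al. [14] obtain polynomial bounds by restricting the policy class. We allow any finite policy class and use the structure of the labels instead. Rezvan et al. [15] learn acquisition policies from given incomplete records, whereas our meta-learner chooses what to observe. Our lower bounds start from the parity obstruction for learning with few visible attributes [16].

**Borrowed tools.** We use halving and expert covers [17, 18], decision-list updates from multi-group learning [19, 20], boosting [21], and online model fitting on policy-generated data [22]. Lemma 9 is a version of Hellinger subadditivity [23, 24]. The main new step is a signed expansion of the risk in which the imputed labels are revised after every error (Lemmas 7 and 8).

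## 3 Background

### 3.1 Formulation

A **task** is a triple $(x,\eta,z)$. Here $x=(x_1,\dots,x_u)$ is an unlabeled pool, $\eta\in[0,1]^u$ is hidden, and $z=(x_0,y_0)$ is a held-out example. Each request for label $j$ returns an independent Bernoulli$(\eta_j)$ bit. The task is **noiseless** if $\eta\in\{0,1\}^u$.

Tasks are drawn independently from an unknown distribution $\mathbb P$, under which $x,\eta,z$ may be arbitrarily dependent. We call the tasks **standard** if $x_0,\dots,x_u$ are i.i.d. from a fixed known marginal and are all labeled by one random binary function, drawn independently of them.

A **$q$-query learner** $A$ sees the pool, makes $q$ adaptive requests, and returns a predictor. For a fixed pool, it is a binary decision tree of depth $q$ with a predictor at each leaf. Its **transfer risk** $\mathcal R(A)$ is the expected loss of the returned predictor on $z$. The loss takes values in $[0,1]$.

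We fix a finite family $\mathcal A$ of such learners and write $\mathcal R^*=\min_{A\in\mathcal A}\mathcal R(A)$. The **excess risk** of $A$ is $\mathcal R(A)-\mathcal R^*$.

A **meta-algorithm** receives $n$ tasks and requests at most $m$ labels from each, counting $y_0$ and repeated requests. It then outputs a learner. Our algorithms visit each task once. Our lower bounds also allow tasks to be revisited.

### 3.2 Shared Structure

We are given a finite family $\mathbb H$ of nonempty classes of $[0,1]$-valued functions. We assume that some unknown $H^*\in\mathbb H$ satisfies $\eta\in H^*|_x$ almost surely, where $H|_x$ is the restriction of $H$ to the pool. For example, each class may consist of all heads on one representation.

We use two size conditions, each required for every $H\in\mathbb H$ and every pool.

- **(L)** $H|_x$ is binary and has Littlestone dimension at most $d$.
- **(C)** $H|_x$ contains at most $2^d$ vectors.

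The Littlestone dimension is the optimal mistake bound of online prediction [17]. For binary classes, (C) implies (L). By Sauer's lemma, VC dimension $k$ gives (C) with $d=O(k\log u)$.

**Notation.** We take integers $q,d\ge1$ and $u\ge\max\{q,2\}$, and $\varepsilon,\delta\in(0,1/2)$. The letter $C$ denotes a sufficiently large absolute constant. An *instance* is a pair $(\mathbb H,\mathcal A)$.

## 4 Analysis

Section 5 describes the algorithms, and Appendix A contains the proofs.

### 4.1 The Tradeoff Between Labels and Tasks

**Theorem 1.** *Assume (L), and let $1\le N\le m\le u$ be integers. With probability at least $1-\delta$, Algorithm 1 uses at most*
$$u^{CN}\,\varepsilon^{-3}\ln^2\frac{2|\mathcal A||\mathbb H|}{\varepsilon\delta}$$
*tasks, with at most $m$ labels each, and returns $\hat A\in\mathcal A$ with*
$$\mathcal R(\hat A)-\mathcal R^*\le\Big(\frac{90\,qd}{Nm}\Big)^N+\varepsilon .$$
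*The first term can be dropped if $N>q$.*

The next theorem gives a lower bound of the same form. Its second part allows the meta-algorithm to leave $\mathcal A$ and to use more labels at test time.

**Theorem 2.** *Let $2\le q\le m$, $2\le d\le m$ and $u\ge m^C$, and put $\zeta_N=u^{-N/10}+2^{2-d}$. Each statement below holds for some instance satisfying (L) with $\ln|\mathbb H|,\ln|\mathcal A|\le u$, for standard tasks and the 0–1 loss.*

1. *Let $1\le N\le q/2$ be an integer. Every meta-algorithm with output in $\mathcal A$ has, for some $\mathbb P$, expected excess risk at least*
$$\frac14\min\Big\{1,\frac{qd}{132\,Nm}\Big\}^N-(n+1)\zeta_N .$$
2. *Let $r$ be the least integer with $(33m/d)^r\ge4m$, and suppose that $N=\lfloor qd/(66rm)\rfloor\ge1$. Every meta-algorithm that outputs an arbitrary $m$-query learner has expected risk at least*
$$u^{-1/20}-(n+1)\zeta_N$$
*for some $\mathbb P$ with $\mathcal R^*\le2u^{-1/2}$.*

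In part 2, $r=O(\log m)$ always, and $r\le3$ when $m\ge d^{3/2}$.

Consider all instances that satisfy (L) and have $\ln|\mathbb H|,\ln|\mathcal A|\le u$. Let $n^*$ be the least number of tasks that suffices, on each of them and for every $\mathbb P$, to select a member of $\mathcal A$ with expected excess risk at most $1/8$.

**Corollary 3.** *If $u\ge m^C$ and $\max\{d,q\log_2u\}\le m\le qd/C$, then*
$$n^*=u^{\Theta(qd/m)} .$$

When some candidate has small risk, a majority vote reaches small risk with an exponent that does not depend on the accuracy.

**Corollary 4.** *Assume (L) and the 0–1 loss. With $m=O\big(q(d+\log\frac1\varepsilon)\big)$ labels per task and $\mathrm{poly}(u/\varepsilon)\ln^2(2|\mathcal A||\mathbb H|/\delta)$ tasks, one can find, with probability at least $1-\delta$, a majority vote of $K=O(\log\frac1\varepsilon)$ members of $\mathcal A$ whose risk is at most $4K\mathcal R^*+\varepsilon$.*

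### 4.2 Noisy Labels and Restricted Labeling

Polynomially many tasks also suffice under noise. The label probabilities may vary across points and may be arbitrarily close to $1/2$.

**Theorem 5.** *Assume (C) and $m\ge3$. Algorithm 2 returns estimates $\hat{\mathcal R}(A)$ satisfying*
$$\mathbb E\max_{A\in\mathcal A}\big|\hat{\mathcal R}(A)-\mathcal R(A)\big|\le23\sqrt{\frac{qd}{m}+\frac{q\ln|\mathbb H|}{nm}+\frac{qu\ln(2|\mathcal A|)}{n}} .$$
*The minimizer of $\hat{\mathcal R}$ has expected excess risk at most twice this bound.*

Both algorithms adapt their requests within a task, and Algorithm 2 requests one label repeatedly. Neither ability can be given up in general.

**Theorem 6.** *Let $2\le q\le m$, $2\le d\le m$, $u\ge m^C$ and $v=\min\{q,d\}$. Each statement below holds for some instance satisfying (C) with $\ln|\mathbb H|,\ln|\mathcal A|\le u$ and the 0–1 loss. The output may be any $m$-query learner.*

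1. *Let $v\ge\log_2u$. Suppose that the meta-algorithm fixes all its requests for a task before seeing any label of that task. For some distribution of standard tasks with $\mathcal R^*\le2u^{-1/2}$, its expected risk is at least $\frac1{8m}-n2^{-v/20}$.*
2. *Suppose that the meta-algorithm never repeats a request within a task. For some distribution of noisy tasks with a fixed pool and $\mathcal R^*=0$, its expected risk is at least $\frac14-nu^{-v/2}$.*

### 4.3 Implications for Limited Supervision

**Allocating labels.** For passive learners, $q+1$ labels per task already permit selection from few tasks. For active learners, in the range of Corollary 3, the worst-case exponent is inversely proportional to $m$. Up to the scale $m\approx qd$, this favors fewer tasks with more labels.

**Leaving the family does not move the threshold.** Take $q=d$ large, and let $u$ be a fixed large power of $q$. If $\mathcal R^*\le2u^{-1/2}$, Corollary 4 gives risk $O(u^{-1/2}\log u)$ from $O(q^2)$ labels per task and polynomially many tasks. If $q^{3/2}\le m=o(q^2)$, part 2 of Theorem 2 shows that no polynomial number of tasks guarantees risk below $u^{-1/20}/2$.

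**Interleaving matters.** The method of [1] alternates between labeling and adaptation during meta-training. Part 1 of Theorem 6 and Corollary 4 show that such interleaving can save exponentially many tasks. This remains true when the competing batch is selected using the entire unlabeled pool.

## 5 Active Meta-learning Algorithms

Both algorithms score candidates on imputed labels, and spend real labels where the candidates would meet imputation errors.

### 5.1 Noiseless Tasks

When $m\ll qd$, a candidate can still meet about $qd/m$ errors. Algorithm 1 guesses their locations and corrects for them by importance weighting. Each guess costs a factor polynomial in $u$.

Set
$$T=2d+1,\qquad b=\lfloor m/N\rfloor,\qquad\gamma=\frac{\varepsilon}{2(4u^2)^N}.$$

**Imputation.** We use the following result of [18]. A class of Littlestone dimension at most $d$ has a set of $\sum_{i\le d}\binom Ti=2^{T-1}$ experts with this property: on every sequence of at most $T$ points, each function in the class is predicted without error by some expert. An expert's prediction depends only on the sequence up to the current point.

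The algorithm maintains a set $V\subseteq\mathbb H$, initially $\mathbb H$. On each task, it takes the experts of $H|_x$ for all $H\in V$ and keeps a vector $g\in\{0,1\}^u$ of imputed labels.

A **probe** requests a label $j$. It is a **hit** if $\eta_j\ne g_j$, and we write $\mathrm{hit}(j)$ for the indicator. Only hits are shown to the experts. An expert is *alive* if it predicted every hit so far correctly, and $g_j$ is the majority prediction of the alive experts with $j$ as the next point.

A task **overflows** when it reaches $T$ hits, after which we set $g=0$. Each hit at least halves the alive experts. After $T$ hits, at most $|V|/2$ classes therefore have an alive expert, and $H^*$ is one of them.

**Runs.** A run on a task has $N$ stages. Stage $k$ proceeds as follows.

1. Draw $\tau_k$ uniformly from $\{0,\dots,b-1\}$.
2. Make $\tau_k$ **learned probes**, chosen by rules $\sigma_{k,0},\sigma_{k,1},\dots$. Each rule maps the history so far, which excludes $\tau_k$, to an index.
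3. Record the current imputation as $g^k$, and make one **free probe** $J_k$.

*Position $(k,t)$* is the state after $k-1$ complete stages and $t$ further learned probes. In real runs, the free probes are uniformly random. We write $\mathbb E_U$ for expectation under this law.

**Patterns.** A pattern of order $k$ is a sequence $\omega=((i_1,e_1),\dots,(i_k,e_k))$ with $0\le i_1<\dots<i_k<q$ and $e_l\in\{\pm1\}$. Its sign is $\mathrm{sgn}(\omega)=\prod_le_l$.

A pair $(A,\omega)$ prescribes the first $k$ free probes. Let $v_0$ be the root of the tree of $A$. In stage $l$, follow the answers $g^l$ from $v_{l-1}$ down to depth $i_l$, and prescribe the index requested at that node. Let $v_l$ be the child of that node that disagrees with $g^l$ if $e_l=+1$, and the child that agrees if $e_l=-1$.

Let $\chi_\omega$ indicate that the first $k$ free probes are the prescribed ones and that all of them hit. For $k<N$, let $L_\omega$ be the loss on $z$ of the leaf reached from $v_k$ by following $g^{k+1}$.

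Let $\mathcal G$ be the set of pairs $G=(A,\omega)$ of order $N$. At position $(k,t)$, let $G_k$ be the probe that $G$ would prescribe if the learned probes of this stage ended now. Let $w_{G,c}$ indicate that the earlier free probes followed $G$ and all hit, and that exactly $c$ hits have occurred in total. Both are functions of the history.

**Algorithm 1.** Each batch consists of $n_0$ fresh tasks, with $n_0$ given in Appendix A.1. If a batch contains an overflow, replace $V$ by the classes that survive it and restart.

1. For each $(k,t)$ with $1\le k\le N$ and $0\le t<b$, in lexicographic order, initialize $\sigma_{k,t}$ arbitrarily and repeat:
   - Run a batch to position $(k,t)$ and probe one uniform index $J$.
   - For every $G\in\mathcal G$ and $0\le c<m$, compute the batch average of
$$u\,w_{G,c}\,\mathrm{hit}(J)\big(\mathbf 1[J=G_k]-\mathbf 1[J=\sigma_{k,t}]\big).$$
   - If some average exceeds $2\gamma/3$, choose one such $(G,c)$ and redefine $\sigma_{k,t}$ to equal $G_k$ wherever $w_{G,c}=1$. Otherwise move to the next position.
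2. Run a final batch, requesting $y_0$ in place of the last free probe. Return a minimizer of $\hat{\mathcal R}(A)$, the batch average of
$$Z_A=\sum_{|\omega|<N}\mathrm{sgn}(\omega)\,u^{|\omega|}\chi_\omega L_\omega .$$

No task supplies more than $Nb\le m$ labels.

### 5.2 Noisy Tasks

A surprising label may now be noise rather than an imputation error. Algorithm 2 separates the two by repeatedly labeling one random point per task.

For $g\in[0,1]^u$, we can simulate $A$ with independent Bernoulli$(g_j)$ answers at no labeling cost. Let $\Phi_A(x,g,z)$ be its expected loss in this simulation. Let $\pi_A(\cdot\mid x,g)$ be the law of the index it requests at a uniformly random step. Write
$$\mathsf h(a,a')=1-\sqrt{aa'}-\sqrt{(1-a)(1-a')}$$
for the squared Hellinger distance between Bernoulli laws.

Forecasts come from a working Bayesian model. In it, $H$ is uniform on $\mathbb H$, and given $H$ the vectors $\eta$ of different tasks are independent and uniform on their sets $H|_x$. The **forecast** is the posterior mean of the current $\eta$, given the answers from step 1 below on this and earlier tasks. The requested indices are treated as fixed. We do not assume that this model equals $\mathbb P$.

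**Algorithm 2.** Put $b=\lfloor(m-1)/2\rfloor$. On task $i$, let $\lambda_i$ be the distribution on $\mathcal A$ with $\lambda_i(A)\propto\exp\big(\frac1u\sum_{i'<i}\hat\rho_{i'}(A)\big)$.

1. For $t=1,\dots,b$, compute the forecast $g^{it}$, draw $A\sim\lambda_i$ and $j\sim\pi_A(\cdot\mid x^i,g^{it})$, and request label $j$.
2. Request the label of one uniform index $J$ a total of $b$ times, and let $\hat\eta$ be the average answer. For every $A$, set
$$\hat\rho_i(A)=\frac ub\sum_{t=1}^b\pi_A(J\mid x^i,g^{it})\,\mathsf h(\hat\eta,g^{it}_J).$$
3. Request $y_0$.

After $n$ tasks, output $\hat{\mathcal R}(A)=\frac1{nb}\sum_{i,t}\Phi_A(x^i,g^{it},z^i)$.

## 6 Conclusion

For noiseless tasks that share a class, and in the range of Corollary 3, selecting an active learner takes $u^{\Theta(qd/m)}$ tasks in the worst case. Under (C) and with independent relabeling, $O(qd)$ labels per task permit constant accuracy from polynomially many noisy tasks.

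We have not determined the tradeoff for noisy tasks below this threshold, or the constant in the exponent. Finding computationally efficient versions of the algorithms is also open.

## A Proofs

### A.1 Proof of Theorem 1

**Sampling.** Each restart halves $V$ and retains $H^*$, so there are at most $\log_2|\mathbb H|$ restarts.

The averages in step 1 estimate
$$\Delta_{G,c}=\mathbb E_U\big[w_{G,c}\,(\mathrm{hit}(G_k)-\mathrm{hit}(\sigma_{k,t}))\big].$$
Suppose that they are accurate to within $\gamma/3$. Each update then raises $\mathbb E_U\,\mathrm{hit}(\sigma_{k,t})\in[0,1]$ by $\Delta_{G,c}>\gamma/3$. The total number of batches is therefore at most
$$B=(1+\log_2|\mathbb H|)\big(m(3/\gamma+1)+1\big).$$
Later rules do not affect the law at position $(k,t)$. On termination, every position thus satisfies
$$\Delta_{G,c}\le\gamma\qquad\text{for all }G\in\mathcal G,\ 0\le c<m.\tag{1}$$

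Take $n_0=\big\lceil C(u/\gamma)^2\ln\big(|\mathcal A|(2u)^{N+1}B/\delta\big)\big\rceil$. The summands in step 1 lie in $[-u,u]$. Moreover, $|\mathcal G|\le|\mathcal A|(2u)^N$ and $|Z_A|\le(2u^2)^N$.

Apply Hoeffding's inequality to each of the first $B$ batches, conditionally on the earlier ones. With probability at least $1-\delta$, all of the following hold.

- Every average in step 1 is accurate to within $\gamma/3$.
- Every average in step 2 is within $\varepsilon/4$ of $\mathbb E_UZ_A$.
- Whenever a run of step 2 has overflow probability above $\gamma$, the batch contains an overflow. This fails with probability at most $e^{-\gamma n_0}$ per batch.

We work on this event. The number of tasks is at most $Bn_0$, which gives the stated bound. For the final $V$ and rules,
$$\Pr\nolimits_U[\text{overflow before the last free probe}]\le\gamma.\tag{2}$$

It remains to bound the bias of $Z_A$. Write $\mathbb E_G$ and $\Pr_G$ for a run whose free probes follow $G$. If $f$ depends on the task and on the run before the $k$-th free probe, then
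$$\mathbb E_Gf=u^{k-1}\,\mathbb E_U\big[\mathbf 1[J_1,\dots,J_{k-1}\text{ follow }G]\,f\big].\tag{3}$$

The next lemma uses the fact that all $N$ stages draw on one allowance of $T$ hits. This gives $\binom TN$ in place of $T^N$, and the saving of $N!$ produces the tradeoff.

**Lemma 7.** *For every $G\in\mathcal G$,*
$$\Pr\nolimits_G[\text{all }N\text{ free probes hit}]\le\binom TNb^{-N}+(N+1)u^N\gamma .$$

*Proof.* Let $S_k(c)$ be the probability under $G$ that the first $k$ free probes hit and that at most $c$ hits have occurred by the end of stage $k$. Then $S_0(c)=1$ for $c\ge0$.

Fix $k\ge1$ and $c<m$. Let $E_t$ be the event that the first $k-1$ free probes hit and that there are exactly $c$ hits at position $(k,t)$. Consider the probability that the first $k$ free probes hit and that the last of them is hit number $c+1$. By (1) and (3), it is
$$\frac1b\sum_{t<b}\mathbb E_G[\mathbf 1_{E_t}\mathrm{hit}(G_k)]\le\frac1b\sum_{t<b}\mathbb E_G[\mathbf 1_{E_t}\mathrm{hit}(\sigma_{k,t})]+u^{k-1}\gamma .$$

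To bound the sum on the right, extend stage $k$ so that it makes all $b$ learned probes. The hit count can pass from $c$ to $c+1$ only once, so the events in the sum are disjoint. Each of them implies the event that defines $S_{k-1}(c)$. The sum is therefore at most $S_{k-1}(c)$.

Summing over the counts and using $m\le u$, we obtain
$$S_k(c)\le\frac1b\sum_{c'<c}S_{k-1}(c')+u^k\gamma\qquad(0\le c\le m).$$
Since $\sum_{c'<c}\binom{c'}{k-1}=\binom ck$, induction gives
$$S_k(c)\le\binom ckb^{-k}+ku^k\gamma .$$

A run has at most $m$ hits. Runs with at most $T$ hits thus contribute at most $S_N(\min\{T,m\})$. A run with more than $T$ hits overflows before its last free probe. By (2) and (3), this has probability at most $u^{N-1}\gamma$. ∎

**Lemma 8.** *For every $A\in\mathcal A$,*
$$|\mathcal R(A)-\mathbb E_UZ_A|\le2^{N-1}\binom qN\max_{G\in\mathcal G}\Pr\nolimits_G[\text{all }N\text{ free probes hit}],$$
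*where the right side is zero if $N>q$.*

*Proof.* Fix a task. For a node $v$ of the tree of $A$, let $F(v)$ be the loss on $z$ of the leaf reached from $v$ by the true answers.

Fix also an imputation $g$. Let $a_i$ be the node at depth $i$ reached from $v$ by following $g$. Let $j_i$ be the index requested at $a_i$, and let $\bar a_{i+1}$ be the sibling of $a_{i+1}$. Then $F(a_i)$ equals $F(\bar a_{i+1})$ if $\eta_{j_i}\ne g_{j_i}$, and equals $F(a_{i+1})$ otherwise. Telescoping gives
$$F(v)=F(a_q)+\sum_{i=\mathrm{depth}(v)}^{q-1}\mathbf 1[\eta_{j_i}\ne g_{j_i}]\,\big(F(\bar a_{i+1})-F(a_{i+1})\big).\tag{4}$$

For a pattern $\omega$ of order $k$, put
$$M_\omega=\mathbb E_{(A,\omega)}[\chi_\omega F(v_k)],\qquad O_\omega=\mathbb E_{(A,\omega)}[\chi_\omega L_\omega],$$
the latter for $k<N$. The runs prescribed by $\omega$ and by its extensions coincide until free probe $k+1$. Applying (4) with $v=v_k$ and $g=g^{k+1}$ therefore yields
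$$M_\omega=O_\omega+\sum_{i_k<i<q}\big(M_{\omega,(i,+1)}-M_{\omega,(i,-1)}\big),$$
where $i_0=-1$. Starting from $M_\emptyset=\mathcal R(A)$ and iterating,
$$\mathcal R(A)=\sum_{|\omega|<N}\mathrm{sgn}(\omega)O_\omega+\sum_{|\omega|=N}\mathrm{sgn}(\omega)M_\omega .$$

By the change of measure in (3), the first sum is $\mathbb E_UZ_A$. In the second sum, pair the patterns that differ only in $e_N$. There are $2^{N-1}\binom qN$ pairs. The two patterns in a pair prescribe the same probes, and $F\in[0,1]$. Each pair therefore contributes at most the probability that all its free probes hit. ∎

Combining the lemmas and using $N+1\le2^N$, the bias is at most
$$2^{N-1}\binom qN\binom TNb^{-N}+\tfrac12(4u^2)^N\gamma\;\le\;\frac12\Big(\frac{4e^2qT}{Nm}\Big)^N+\frac\varepsilon4 .$$
Here we used $\binom aN\le(ea/N)^N$ and $b\ge m/(2N)$. Since $T\le3d$, we have $4e^2T\le90d$.

Adding the sampling error $\varepsilon/4$ bounds $\max_A|\hat{\mathcal R}(A)-\mathcal R(A)|$. The excess risk of the minimizer is at most twice this quantity. If $N>q$, the bias is zero. ∎

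### A.2 Proof of Theorem 2

In all our lower bounds, the unlabeled points have a fixed law and are independent of the labels. We allow the meta-algorithm to request the label of any point of the finite domain, which can only help it.

**From one task to many.** Let $\mathbb P_0$ be a reference task distribution, and let $\theta$ be a random parameter. Suppose that, for every permitted deterministic strategy on one task, the laws of its answers under $\mathbb P_0$ and $\mathbb P_\theta$ have total variation distance at most $\zeta$ on average over $\theta$. Then any interaction with $n$ tasks satisfies
$$\mathbb E_\theta\,\mathrm{TV}\le n\zeta.\tag{5}$$

To see this, write the likelihood ratio of the transcript as $\prod_i\Lambda_i$, where $\Lambda_i$ is the ratio for the answers from task $i$. Then
$$\mathrm{TV}=\mathbb E_0\Big(1-\prod_i\Lambda_i\Big)_+\le\sum_i\mathbb E_0(1-\Lambda_i)_+ .$$
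Under $\mathbb P_0$, condition on all unlabeled points, the algorithm's coins, and the labels of the other tasks. The strategy on task $i$ becomes deterministic and does not depend on $\theta$. The $i$-th term therefore averages to at most $\zeta$.

**The domain.** Let $\mathbb F$ be a field whose size $p$ is a power of two in $[33m/d,66m/d)$. Set $r=1$ in part 1.

Create $rN$ groups, each containing $K_0=\lceil u^{1/8}\rceil$ *locks*. Lock $k$ has a hidden value $s_k\in\mathbb F$. It contributes the *lock points* $(k,a)$ for $a\in\mathbb F$, with labels $\mathbf 1[s_k=a]$. A secret set $I$ contains one uniformly chosen lock from each group. Dividing the groups into $r$ blocks of $N$ splits it as $I=I_1\cup\dots\cup I_r$.

The domain also contains *target points*.

- **Part 1.** Let $w\ge2$ be the largest power of two not exceeding $\min\{q/N,p\}$. Let $\psi:\mathbb F\to\{-1,0,1\}$ take each of the values $\pm1$ exactly $w/2$ times. There is one target point. Its label $y$ is drawn once per task, with $\mathbb E[2y-1\mid s]=\prod_{k\in I}\psi(s_k)$.
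- **Part 2.** The target points are the $W=p^r$ elements of $\mathbb F^r$. The only positive one is $t=\big(\sum_{k\in I_i}s_k\big)_{i\le r}$.

The marginal spreads mass $\kappa=u^{-1/2}$ uniformly over the lock points, and the remaining mass uniformly over the target points. Since $u\ge m^C$, there are at most $u^{1/4}$ lock points. Call a pool *complete* if it contains all of them. Then
$$\Pr[\text{the pool is incomplete}]\le u^{1/4}e^{-u^{1/4}}\le u^{-1/2}.\tag{6}$$

**The task distributions.** Put $D=d-1$. We use three laws.

- Under $\mathbb P_0$, the vector $s$ is uniform, and $y$ or $t$ is uniform and independent of $s$.
- Under $\mathbb P_I$, the vector $s$ is uniform, and the targets follow the rule above.
- Under $\mathbb P_\theta$, where $\theta=(I,M,c)$, the targets follow the same rule, but $s=M\xi+c$ with $\xi$ uniform on $\mathbb F^D$.

The matrix $M$ and the vector $c$ are drawn uniformly once and are shared by all tasks. Averaging $\mathbb P_\theta$ over $(M,c)$ gives $\mathbb P_I$.

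Let $H_\theta$ contain the labelings obtained as $\xi$ varies, with either target label allowed in part 1. Let $\mathbb H=\{H_\theta\}_\theta$. Counting parameters gives $\ln|\mathbb H|\le u$.

To verify (L), note that every point, other than the target in part 1, is positive for a set of $\xi$ that is empty or an affine subspace. Maintain an affine subspace containing the true $\xi$, and predict 1 exactly when it lies inside the point's set. A mistake can occur only on a positive point, and intersecting with its set lowers the dimension. There are thus at most $D$ mistakes, plus one for the target in part 1.

**Indistinguishability.** Fix a decision tree of depth $m'=m+1$, without loss of generality with no repeated requests. Since $2\le d\le m$, we have $em'/D\le3em/d\le p/4$.

Call a leaf *heavy* if it has at least $D$ positive answers on lock points. Condition on the target labels under $\mathbb P_0$. A path that ends at its $D$-th positive lock answer is determined by the positions of those answers, and it has probability at most $p^{-D}$. Hence
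$$\mathbb P_0(\text{heavy})\le\binom{m'}Dp^{-D}\le4^{-D}.$$

Call a leaf *light* if it is not heavy and has positive probability under $\mathbb P_0$. A light leaf has at most $D$ positive answers in total. There are therefore at most $(em'/D)^D\le(p/4)^D$ light leaves.

Over the choice of $(M,c)$, the $p^D$ vectors $M\xi+c$ are uniform and pairwise independent. For a leaf $\tau$, the probability $\mathbb P_\theta(\tau)$ is thus an average of $p^D$ pairwise independent variables in $[0,1]$ with mean $\mathbb P_I(\tau)$. Its variance is at most $\mathbb P_I(\tau)p^{-D}$. By Cauchy–Schwarz,
$$\sum_{\tau\text{ light}}\mathbb E_{M,c}\big|\mathbb P_\theta(\tau)-\mathbb P_I(\tau)\big|\le\sqrt{(p/4)^Dp^{-D}}=2^{-D}.$$

Finally, suppose that every $I_i$ contains a lock that $\tau$ does not touch. Given the touched locks, $y$ or $t$ is then uniform, so $\mathbb P_I(\tau)=\mathbb P_0(\tau)$. For a fixed leaf, this condition fails with probability at most $r(m'/K_0)^N\le u^{-N/10}$ over $I$.

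Summing $(\mathbb P_0(\tau)-\mathbb P_\theta(\tau))_+$ over the leaves gives
$$\mathbb E_\theta\,\mathrm{TV}\le4^{-D}+2^{-D}+u^{-N/10}\le\zeta_N .$$

Regard the test task as task $n+1$, with $y_0$ as its last request. By (5), the expected risk of the output, averaged over $\theta$, is at least its expected risk under $\mathbb P_0$ minus $(n+1)\zeta_N$. It remains to compute risks.

**Part 1.** Let $\mathcal A=\{A_I\}_I$. On a complete pool, $A_I$ requests the $Nw\le q$ points $(k,a)$ with $k\in I$ and $\psi(a)\ne0$. It predicts $\mathbf 1[\prod_{k\in I}\psi(s_k)=1]$ on the target and 0 elsewhere. On an incomplete pool, it predicts 0 everywhere.

Under $\mathbb P_0$, every member of $\mathcal A$ has risk $\kappa/p+(1-\kappa)/2$. Under $\mathbb P_I$, the risk of $A_I$ is smaller than this by
$$\tfrac12(1-\kappa)\Pr[\text{complete}]\,(w/p)^N\ge\tfrac14(w/p)^N .$$
The choice of $w$ gives $w/p\ge\min\{1,qd/(132Nm)\}$. The claimed bound therefore holds on average over $\theta$, and hence for some $\theta$.

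**Part 2.** On a complete pool, $A_I$ now requests all $rNp\le q$ points of the locks in $I$ and predicts 1 only at $t$. By (6), its risk under $\mathbb P_\theta$ is at most $2u^{-1/2}$.

We have $W\ge4m$. Under $\mathbb P_0$, an $m$-query learner therefore requests $t$ with probability at most $1/4$. If it does not, $t$ is conditionally uniform on at least two unrequested targets. Any predictor then misclassifies at least one target in expectation. Its risk is at least
$$\frac{3(1-\kappa)}{4W}\ge\frac1{2W}.\tag{7}$$

Minimality of $r$ gives $W\le(33m/d)^{2r}\le(66m^2)^2$. Hence $1/(2W)\ge u^{-1/20}$. In both parts, $|\mathcal A|\le|\mathbb H|$. ∎

### A.3 Proofs of the Corollaries

**Corollary 3.** For the upper bound, apply Theorem 1 with $N=\min\{\lceil3000qd/m\rceil,q+1\}\le m$ and $\varepsilon=\delta=0.04$. Stop the algorithm if it exceeds the stated number of tasks. The expected excess risk is at most $0.03+0.04+0.04<1/8$.

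For the lower bound, apply part 1 of Theorem 2 with $N=\lfloor qd/(132m)\rfloor$. The assumptions give $1\le N\le q/2$ and $d\ge132N\log_2u$, so $\zeta_N\le2u^{-N/10}$. Excess risk at most $1/8$ then forces $n+1\ge u^{N/10}/16$. ∎

**Corollary 4.** Put $\alpha=\varepsilon^2/9$ and $K=\lceil\log_{4/3}(1/\alpha)\rceil$. We choose $A_1,\dots,A_K$ in turn.

Give each task the weight $W_0=1$. If $W_t\ge1/\alpha$, the weight is frozen. Otherwise, set $W_{t+1}=\frac83W_t$ if $A_{t+1}$ errs on $z$, and $W_{t+1}=\frac23W_t$ if it does not. Let $w_t=W_t\mathbf 1[W_t<1/\alpha]$. This can be computed from at most $Kq+1$ labels.

To choose $A_{t+1}$, accept each fresh task with probability $\alpha(w_t+1)/2\in[\alpha/2,1]$. The accepted tasks are i.i.d. and still share $H^*$. Apply Theorem 1 to them with $N=1$, accuracy $1/12$, failure probability $\delta/(2K)$, and $1080qd$ further labels per task. If $1080qd>u$, label whole pools and minimize the empirical risk instead.

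In either case, $A_{t+1}$ has excess risk at most $1/6$ on accepted tasks. A Chernoff bound on the acceptances gives the stated total number of tasks.

Let $E$ be the event that $A_{t+1}$ errs. Since $w_t+1\le2/\alpha$,
$$\mathbb E[w_t\mathbf 1_E]\le\frac{2\mathcal R^*}\alpha+\frac{\mathbb Ew_t+1}6 .$$
Therefore
$$\mathbb EW_{t+1}-\mathbb EW_t=\mathbb E\big[w_t(2\cdot\mathbf 1_E-\tfrac13)\big]\le\frac{4\mathcal R^*}\alpha+\frac13 .$$

If at least half of the learners err, then either the weight was frozen or $W_K\ge(4/3)^K$. In both cases $W_K\ge1/\alpha$. By Markov's inequality, the risk of the vote is at most
$$4K\mathcal R^*+\alpha(1+K/3)\le4K\mathcal R^*+3\sqrt\alpha=4K\mathcal R^*+\varepsilon .\qquad∎$$

### A.4 Proof of Theorem 5

**Lemma 9.** *For every learner $A$, pool $x$, example $z$, and $g,\eta\in[0,1]^u$,*
$$|\Phi_A(x,g,z)-\Phi_A(x,\eta,z)|^2\le8q\sum_j\pi_A(j\mid x,g)\,\mathsf h(\eta_j,g_j).$$

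*Proof.* Take expectations with answers drawn from $g$. Let $Y_l$ be the square root of the likelihood ratio, $\eta$ to $g$, of the first $l$ answers. Write $Y_l=Y_{l-1}X_l$, and let $\mathsf h_l=\mathsf h(\eta_j,g_j)$ at the $l$-th requested index $j$.

Given the past, $\mathbb EX_l=1-\mathsf h_l$ and $\mathbb EX_l^2\le1$. For $0\le y\le1$, this gives
$$\mathbb E(1-yX_l)^2\le(1-y)^2+2\mathsf h_l .$$
For $y\ge1$, we have $(1-yX_l)_+\le(1-X_l)_+$, so the case $y=1$ applies. By induction, $\mathbb E(1-Y_q)_+^2\le2\,\mathbb E\sum_l\mathsf h_l$.

The total variation distance between the two laws of the answers is $\mathbb E(1-Y_q^2)_+\le2\,\mathbb E(1-Y_q)_+$. Its square is thus at most $8\,\mathbb E\sum_l\mathsf h_l$, which is the stated right side. The lemma follows because the loss lies in $[0,1]$. ∎

Define the imputation error met by $A$ on task $i$ as
$$\rho_i(A)=\frac1b\sum_{t,j}\pi_A(j\mid x^i,g^{it})\,\mathsf h(\eta^i_j,g^{it}_j).$$

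**The error at requested points is small.** Put $\Gamma=nd\ln2+\ln|\mathbb H|$. The working model gives the true class and the true vectors joint prior mass at least $e^{-\Gamma}$. On every sequence of answers in step 1, the cumulative log loss of the forecasts therefore exceeds that of the true probabilities by at most $\Gamma$.

The conditional expectation of each excess log loss is a KL divergence, which is at least $2\mathsf h$. By the way the requests are drawn,
$$\mathbb E\sum_i\langle\lambda_i,\rho_i\rangle\le\frac\Gamma{2b}.\tag{8}$$

**Relabeling measures this error.** Let $\bar\rho_i(A)$ be the conditional mean of $\hat\rho_i(A)$, given task $i$ and everything that precedes its step 2.

The quantity $2\mathsf h$ is at most the $\chi^2$ divergence, so $\mathbb E[\mathsf h(\hat\eta,\eta_J)\mid J,\eta]\le1/(2b)$. Since $\sqrt{\mathsf h}$ is a metric,
$$\bar\rho_i\le2\rho_i+1/b,\qquad\rho_i\le2\bar\rho_i+1/b.\tag{9}$$

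We have $\hat\rho_i/u\in[0,1]$, and $e^{-s}\le1-s/2$ on this interval. Hence $\exp\big(\frac1u\sum_i(\bar\rho_i(A)/2-\hat\rho_i(A))\big)$ is a supermartingale for each $A$. Summing over $A$ and applying Jensen's inequality gives
$$\mathbb E\max_A\sum_i\big(\bar\rho_i(A)/2-\hat\rho_i(A)\big)\le u\ln|\mathcal A|.\tag{10}$$

**No candidate meets much more error than the mixture.** Since $e^s\le1+2s$ on $[0,1]$, task $i$ multiplies the total unnormalized weight by at most $\exp(2\langle\lambda_i,\hat\rho_i\rangle/u)$. Thus
$$\max_A\sum_i\hat\rho_i(A)\le u\ln|\mathcal A|+2\sum_i\langle\lambda_i,\hat\rho_i\rangle.\tag{11}$$

By (8) and (9), the last sum has expectation at most $(\Gamma+n)/b$. Combining (9)–(11) and using $b\ge m/4$,
$$\mathbb E\max_A\frac1n\sum_i\rho_i(A)\le\frac{8u\ln|\mathcal A|}n+\frac{8\Gamma+9n}{nb}\le59\Big(\frac dm+\frac{\ln|\mathbb H|}{nm}+\frac{u\ln|\mathcal A|}n\Big).$$

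**From imputation error to risk.** By Lemma 9 and Cauchy–Schwarz,
$$\Big|\hat{\mathcal R}(A)-\frac1n\sum_i\Phi_A(x^i,\eta^i,z^i)\Big|\le\sqrt{\frac{8q}n\sum_i\rho_i(A)} .$$
The variables $\Phi_A(x^i,\eta^i,z^i)$ are i.i.d. in $[0,1]$ with mean $\mathcal R(A)$. The expected maximum over $A$ of the deviation of their average is at most $\sqrt{\ln(2|\mathcal A|)/(2n)}$.

Jensen's inequality and $\sqrt{8\cdot59}+1/\sqrt2<23$ complete the proof. ∎

### A.5 Proof of Theorem 6

**Part 1.** Put $W=4m$ and $N=\lfloor v/\log_2u\rfloor$. Let $M$ be a multiple of $W$ in $[u^{1/8},2u^{1/8}]$.

There are $N$ locks with independent uniform values $s_k\in\{0,\dots,M-1\}$. For $0\le j<M$, the lock point $(k,j)$ has label $\mathbf 1[j\le s_k]$. There are $W$ target points, and the only positive one is
$$t=\theta+\sum_ks_k\pmod W .$$
The parameter $\theta$ is uniform modulo $W$. Use the marginal of Appendix A.2. Under $\mathbb P_0$, let $t$ be uniform and independent of $s$.

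Each $\theta$ defines a class of size $M^N\le2^d$. On a complete pool, a learner that knows $\theta$ finds $t$ by binary search, using $N\lceil\log_2M\rceil\le q$ requests. Taking these $W$ classes and $W$ learners, (6) gives $\mathcal R^*\le2u^{-1/2}$.

Fix a batch of $m$ requests, and divide each lock into consecutive blocks of $W$ values. Suppose that some $s_k$ lies in a block containing no request. Given the blocks of all the values, $s_k\bmod W$ is then uniform and independent of the lock answers, and so is $t$. The one-task distance from $\mathbb P_0$ is therefore at most
$$(mW/M)^N\le u^{-N/10}\le2^{-v/20}.$$

By (5), replacing the training distribution by $\mathbb P_0$ changes the average risk by at most $n2^{-v/20}$. The output is then independent of $\theta$. Averaging the test distribution over $\theta$ gives $\mathbb P_0$, so (7) bounds the risk below by $1/(8m)$.

**Part 2.** Fix a pool of $u$ distinct points and a held-out point outside it. Form $v$ disjoint groups of $K_0=\lfloor u/v\rfloor$ pool points. Let $I$ contain one uniform point from each group.

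In each task, the values $\eta_j$ for $j\in I$ are independent fair bits, all other values are $1/2$, and $y_0$ is the parity of the $v$ bits. Each $I$ defines a class with $2^v$ vectors and a learner with $v\le q$ requests and zero risk.

Without repeated requests, all pool answers are independent fair bits. They are also independent of $y_0$ unless they include all of $I$. Let $\mathbb P_0$ make every label, including $y_0$, an independent fair bit. A leaf has the same probability under both laws unless it covers $I$. The average one-task distance is therefore at most $(m/K_0)^v\le u^{-v/2}$.

By (5), at a cost of $nu^{-v/2}$ we may assume that the output is independent of $I$. At test time, until the learner requests the secret point of the first group, its answers have the law they would have if that whole group were pure noise. It therefore requests that point with probability at most $m/K_0\le1/2$. If it does not, $y_0$ is a fair bit given its answers. Its risk is at least $1/4$. ∎
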